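# Heat as a Threat: A Folk Theorem with Uniqueness for Quantal Response Equilibria of Audited Ergodic Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization is used to select equilibria in multi-agent systems, but the known general uniqueness guarantees need temperatures high enough to overpower the interaction between agents. We show that heat can be held back as a threat. We study heterogeneous quantal response equilibria (HQRE) of finite discounted Markov games with incomplete information, in which the record of play is disclosed every $H$ steps and the state satisfies a mixing condition. The designer only decides, from the public record, which agents are cold and which are hot.

Suppose no agent's base policy is a best reply to the others' base policies. For patient agents, every interior point of an explicit payoff polytope is then approximated by the *unique* HQRE of such a schedule. All agents are at an arbitrarily low temperature almost all the time, and exact mirror updates converge globally at a linear rate. In the patient limit, no HQRE of any schedule lies outside this polytope.

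For common rewards, one schedule that is independent of rewards and dynamics works for all such games of a given size and mixing rate in which some agent can improve on base play by a fixed margin. Its HQRE is unique, and its total discounted loss stays bounded as the discount factor tends to one.

## 1 Introduction

A multi-agent system can usually sustain many conventions, and learning may settle on a poor one or on none. Xie et al. (2026) identify this as a source of instability in systems of language models. Their remedy is the HQRE, a logit equilibrium whose temperature may depend on the agent and on her history. They seek a target that is unique, reachable by mirror updates, and good.

Their uniqueness conditions use only the smallest temperature, which must exceed a coupling constant of the game. Their general bound on that constant has order $(1-\gamma)^{-2}$, where $\gamma$ is the discount factor. At such temperatures every action probability is within a factor $e^{O(1-\gamma)}$ of uniform. Two questions remain: how much welfare must be given up for uniqueness, and what is gained by letting temperatures vary?

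Our central claim is that, for patient agents in audited ergodic games, *uniqueness costs nothing in the limit*, under the nondegeneracy conditions below. A hot agent cannot act on her preferences, so being made hot is a penalty. A schedule that reacts to past actions can therefore create incentives without changing any reward. When the incentives work, the penalty is almost never applied.

An ordinary folk theorem constructs one equilibrium. Here all others must also be excluded, including those in which several agents deviate together or punish each other for complying. We build the incentives backward from episodes with only one cold agent, whose behavior is pinned down. Penalties accumulate, so compliance is strictly best whatever the others do at the same step. A contraction argument then gives exact uniqueness at positive temperature.

The main contributions are as follows. All concern the model (A1)–(A3) of Section 3.

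- **Uniqueness at low temperature.** We give an incentive condition under which a schedule with two sufficiently separated temperatures has one HQRE, which attracts exact mirror updates from every initial value estimate (Theorem 5).
- **A folk theorem with uniqueness.** If every agent can improve on base play and the payoff polytope has nonempty interior, we determine the limit set of uniquely selectable payoffs. It equals the limit set of payoffs of all HQREs of all schedules (Theorem 6, Corollary 7).
- **Reward-independent selection.** For common rewards, one schedule selects a unique HQRE within an additive constant of the optimal total return. Agents must be patient, and one of them must be able to improve on base play by a known margin (Theorem 8).
- **Limits.** Schedules that ignore past actions can lose almost all welfare, and the assumption on base play cannot simply be dropped (Proposition 3).

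**Paper organization.** Section 2 reviews earlier work, and Section 3 gives the model and the limits of selection. Section 4 states the positive results, and Section 5 describes the two protocols. Sections 6 and 7 discuss scope and conclude. All proofs are in the appendix.

## 2 Related Work

**Uniqueness through regularization.** Logit equilibrium and its extensive-form version are due to McKelvey and Palfrey (1995, 1998). Rogers et al. (2009) studied heterogeneous precisions. Besides the criteria of Xie et al. (2026), Wang (2026) gives a sharp spectral threshold for affine logit systems. Forkel et al. (2025) prove uniqueness for policy gradient in Dec-POMDPs at high entropy, and give examples in which the selected policy is suboptimal. In these results temperature dominates interaction. In ours the temperature along almost all of the equilibrium path tends to zero.

**Temperature as a control.** Wolpert et al. (2012) and Leonardos and Piliouras (2022) vary parameters during learning to move between equilibrium branches. The final game keeps its other equilibria. Bergin and Lipman (1996) show that state-dependent mutation rates can select any invariant distribution of an evolutionary process. Our schedule is fixed throughout learning and works because agents anticipate it.

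**Folk theorems.** Dutta (1995), Fudenberg and Yamamoto (2011), and Hörner et al. (2011) prove folk theorems for stochastic games. We borrow blocks from this literature, tangent transfers from Fudenberg et al. (1994), the steering inequality from Blackwell (1956), and a terminal reward phase from Benoit and Krishna (1985). The closest uniqueness result is the unrefinable folk theorem of Weinstein and Yildiz (2013), which perturbs hierarchies of beliefs about payoffs. We leave payoffs and information unchanged.

**Full implementation.** Combining fines with iterated dominance is the idea of Abreu and Matsushima (1992). Lee and Sabourian (2011) use history-dependent mechanisms in repeated problems. Those designers control outcomes, while ours controls only temperatures. Our cooperative protocol also uses the insight of Lagunoff and Matsui (1997) that taking turns promotes efficiency under common interests.

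## 3 Framework and Limits of Selection

### 3.1 Audited Markov games and HQRE

There are $N\ge2$ agents. Play is divided into episodes $n=0,1,\dots$ of $H$ steps, each beginning in a public *start state*. At every step a hidden state evolves under a fixed kernel, each agent receives a private observation, and the agents act simultaneously. Observations may contain public messages. The environment depends on earlier episodes only through the start state.

The *record* $z$ of an episode lists its states, observations and actions, and the next start state. Agent $i$ has return
$$V_i=\mathbb E\sum_{n\ge0}\gamma^n r_i(z_n),\qquad\text{and we write } B=\frac1{1-\gamma}.$$

An agent's *information state* consists of the start state and her own observations and actions in the current episode. An *episode policy* maps information states to action distributions. A *plan* is a deterministic episode policy, specified at every information state.

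**Standing assumptions.**

- **(A1) Finiteness.** State, observation and action sets are finite. Each agent has perfect recall and at least two actions, and $r_i\in[0,1]$.
- **(A2) Audit.** Each record is made public when its episode ends.
- **(A3) Mixing.** There are $\chi\in(0,1]$ and a distribution $\nu$ such that, for every start state and joint plan, the law of the next start state is at least $\chi\nu$. We write $X=1/\chi$.

The case $H=1$ includes stochastic games with observed actions that satisfy (A3). With one start state we obtain a repeated finite-horizon game of incomplete information, and (A3) holds with $\chi=1$.

**Equilibrium.** A *decision point* $c=(i,h,x)$ consists of an agent, a public history and an information state. We keep only those reachable under fully mixed play. A joint policy $\pi$ assigns an action distribution $\pi_c$ to each decision point. Let $Q^\pi_c(a)\in[0,B]$ be agent $i$'s expected return from the current episode onward, given $c$ and action $a$.

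Each agent has a *base policy* $\beta_i$, an episode policy whose probabilities are all at least $p_0>0$. A *schedule* assigns a temperature $\alpha_c>0$ to each decision point. An HQRE is a joint policy with
$$\pi_c(a)\ \propto\ \beta_c(a)\exp\big(Q_c^\pi(a)/\alpha_c\big)\qquad\text{for all }c.$$
For uniform $\beta$ this is the fixed-point definition of Xie et al. (2026), with discounting by episode. A general $\beta$ can represent a pretrained reference model.

**Mirror updates.** Value estimates $y_c(a)\in[0,B]$ induce the policy $\pi(y)_c\propto\beta_c e^{y_c/\alpha_c}$. For $\eta\in(0,1]$, consider
$$y^{k+1}=(1-\eta)y^k+\eta\,Q^{\pi(y^k)}.\tag{1}$$
In policy space this is the KL-mirror step $\pi^{k+1}\propto(\pi^k)^{1-\eta}\beta^\eta e^{\eta Q/\alpha}$.

**Definition 1 (Well-posed schedule).** A schedule is *well-posed* if it has exactly one HQRE $\pi^\star$ among all history-dependent policies, and for each $\eta\in(0,1]$ there is $C$ such that, from every $y^0$ with entries in $[0,B]$,
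$$\sup_c\|\pi(y^k)_c-\pi_c^\star\|_1\le C(1-\eta/2)^k\qquad\text{for all }k.$$

A *two-level schedule* declares each agent, at the start of each episode, either *cold* (temperature $\tau$) or *hot* (temperature $e^{1/\tau}$). The choice depends only on the public history.

### 3.2 What schedules cannot do

Let $g(\sigma)\in[0,1]^N$ be the long-run average reward when the episode-policy profile $\sigma$ is used forever. By (A3) it does not depend on the initial state. With $\sigma$, $\sigma_i$ and $\sigma_{-i}$ ranging over plans, define
$$\mathcal F=\operatorname{conv}\{g(\sigma)\},\qquad \underline v_i=\min_{\sigma_{-i}}g_i(\beta_i,\sigma_{-i}),\qquad \mathcal V=\{v\in\mathcal F: v_i\ge\underline v_i\ \text{for all } i\},$$
$$\Delta_i=\max_{\sigma_i}g_i(\sigma_i,\beta_{-i})-g_i(\beta).$$
The floor $\underline v_i$ is at most the minmax value, so $\mathcal V$ contains the usual folk-theorem set. The condition $\Delta_i>0$ says that $\beta_i$ is not already a best reply to $\beta_{-i}$.

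**Theorem 2 (Outer bound).** Under (A1)–(A3), the normalized return $U=(1-\gamma)V$ of any HQRE of any schedule satisfies
$$U_i\ge\underline v_i-(1-\gamma)X\ \text{ for all }i,\qquad \operatorname{dist}(U,\mathcal F)\le(1-\gamma)\sqrt N X.$$

**Proposition 3 (Two obstructions).**

1. For each $A\ge3$ there is a repeated two-agent common-reward game with $A$ actions, uniform base policies, $\Delta_1,\Delta_2>0$ and optimal normalized return $1$, with the following property. For every $\gamma$, every schedule that depends only on the agent and the date has an HQRE with normalized return at most $2/A$.
2. If there is one start state and $\Delta_i=0$ for all $i$, then base play is an HQRE of every schedule.

Both results are proved in Appendix A.

> **Implication.** In general, a schedule that makes the equilibrium both unique and good must react to past actions.

## 4 Selection Theory: Uniqueness at Low Temperature

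| Result | Guarantee | Main conditions |
|---|---|---|
| Theorem 5 | Unique HQRE and global linear convergence | Firm protocol, small $\tau$ |
| Theorem 6 | Any interior point of $\mathcal V$ is approximately selected | All $\Delta_i>0$, $\gamma$ near 1, small $\tau$ |
| Theorem 8 | Bounded total loss with a reward-independent schedule | Common reward, some $\Delta_i\ge\delta$, $\gamma$ near 1, small $\tau$ |

### 4.1 Firm protocols

A *protocol* of length $T$ labels each of the first $T$ episodes, as a function of the public history, in one of two ways.

- In a *directed* episode, a possibly empty set $I$ of agents is cold, and each of them is assigned a plan. These agents are *bound*. The others are hot.
- In a *solo* episode, one agent is cold and has no plan. She is *free*. The others are hot.

Plans do not restrict actions. They serve only to define $D(z)=(D_i(z))_{i\in I}$, the numbers of steps at which the bound agents departed from their plans.

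The *ideal profile* $\pi^\circ$ is defined by backward induction. Everyone plays $\beta$ after the protocol ends. Before that, hot agents play $\beta$, bound agents follow their plans, and a free agent plays the logit response at temperature $\tau$ to the ideal continuation. Her beliefs do not depend on her own earlier policy, by perfect recall, so this is well defined. Write $V^\circ$ and $Q^\circ$ for the ideal values.

**Definition 4 (Firmness).** A protocol is *firm at $\tau$* if, for every directed episode with history $h$, every bound agent $i$, and all possible records $z,z'$ with $D(z')=D(z)+\mathbf e_i$,
$$\gamma\big(V_i^\circ(hz)-V_i^\circ(hz')\big)\ge3.$$

The schedule of a protocol runs it, keeps everyone hot for $b$ episodes, and then restarts it with cleared memory. We allow any $b$ with $B/\tau\le b\le\infty$. One run together with its pause is a *cycle*.

**Theorem 5 (Firm protocols are well-posed).** Assume (A1)–(A2). For each $m$ there is $\tau_0>0$, depending only on $N,H,\gamma,p_0,m$, with the following property. Let $\tau\le\tau_0$, and let a protocol be firm at $\tau$ with its solo episodes confined to $m$ of its $T$ positions. Then its schedule is well-posed, and
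$$\sup_c\|\pi_c^\star-\pi_c^\circ\|_1\le e^{-1/(2\tau)},$$
where $\pi^\circ$ restarts with each cycle.

The proof is in Appendix B. The threshold does not depend on $T$, so the pause can be a negligible part of each cycle.

### 4.2 A folk theorem with uniqueness

**Theorem 6 (Unique selection of any interior payoff).** Assume (A1)–(A3) and $\Delta_i\ge\delta>0$ for all $i$. Let $\mathcal V$ contain the Euclidean ball of radius $\rho\in(0,1]$ about $v$. There are $\gamma_0<1$ and $C_0$, depending only on $N,H,\chi,\delta,\rho$, such that the following holds.

For every $\gamma\in[\gamma_0,1)$, every $\varepsilon>0$ and all sufficiently small $\tau$, there is a well-posed two-level schedule, generated by a finite automaton, whose HQRE satisfies the following from every initial state.

1. $\|(1-\gamma)V-v\|_\infty\le\varepsilon$.
2. Every limit point of the expected average reward is within $\varepsilon+C_0(1-\gamma)$ of $v$ in each coordinate.
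3. The expected share of episodes with any hot agent is at most $\varepsilon$, both with discounting and in the long run.

**Corollary 7 (Uniqueness costs nothing in the limit).** Assume (A1)–(A3), that all $\Delta_i>0$, and that $\mathcal V$ has nonempty interior. As $\gamma\to1$, the set of normalized returns of well-posed schedules converges to $\mathcal V$ in Hausdorff distance. So does the set of normalized returns of all HQREs of all schedules.

The proofs are in Appendix C.2. For an example, take the prisoner's dilemma with uniform base policies and rewards $2/3$ for mutual cooperation, $1/3$ for mutual defection, and $1$ and $0$ otherwise. Each floor is $1/6$. Nearly full cooperation can be made the unique equilibrium outcome. So can payoffs near $(0.2,\,0.75)$, where the first agent earns less than her minmax value although she is almost always cold.

### 4.3 Reward-independent selection in cooperative games

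The schedule in Theorem 6 depends on the game. Under common rewards, the agents can be left to choose the plan.

**Theorem 8 (One schedule for all responsive teams).** Fix $N,H,\chi,p_0$, a margin $\delta\in(0,1]$, and the sets of start states, observations and actions. Let $\ell=\lceil\log_2(\text{number of joint plans})\rceil$ and
$$C_1=500\,N^2HX(\ell+X)/\delta^2.$$
There is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$ and all sufficiently small $\tau$, a single two-level schedule has the following properties. They hold in *every* common-reward game with these parameters that satisfies (A1)–(A3) and $\max_i\Delta_i\ge\delta$.

1. The schedule is well-posed.
2. Its HQRE has total return $V(\pi^\star)\ge\sup_\pi V(\pi)-C_1$.
3. The expected discounted number of episodes with any hot agent is at most $C_1$.

The proof is in Appendix C.3. Since $C_1$ does not depend on $\gamma$, the normalized loss is $O(1-\gamma)$.

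> **Main result.** Under the stated conditions, two history-dependent temperatures give uniqueness, global convergence and the desired payoff together.

## 5 Algorithms: The Ledger and Proposal Protocols

### 5.1 The ledger protocol

The protocol for Theorem 6 keeps a ledger $d\in\mathbb R^N$ of what each agent is owed. A departure reduces the departing agent's entry, and later plans repay the balance. Let $|\cdot|$ be the Euclidean norm, and set
$$\theta=\frac{\rho}{2\sqrt N},\quad L=\Big\lceil\frac{4(X\sqrt N+1)}\rho\Big\rceil,\quad E_0=(N+2)(X+1),\quad K=X+2E_0+3,$$
$$Y=L\sqrt N+\frac{2NHLK}\theta,\qquad R=4Y^2,\qquad n_0=\lceil R/\rho\rceil,$$
$$P_0=0,\qquad \kappa_i=\Big\lceil\frac{4(n_0+P_{i-1}+4X+4)}\delta\Big\rceil,\qquad P_i=P_{i-1}+n_0H\kappa_i.$$
None of these constants depends on $\gamma$ or $\tau$. Put $\Gamma=\gamma^L$ and $\Lambda=\sum_{t<L}\gamma^t$.

**Algorithm 1.**

*Phase I (steering).* Start with $d=0$. Run $J=\lceil\tau^{-2}\rceil$ blocks of $L$ directed episodes. In each block do the following, with $\lambda=d/|d|$ when $d\neq0$.

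1. If $|d|>R/2$ and $|\lambda+\mathbf e_i|\le\theta$ for some $i$, make $i$ hot and bind the others to plans attaining $\underline v_i$. Otherwise bind everyone to a joint plan maximizing $\langle d,g(\sigma)\rangle$.
2. Let $p$ be the expected discounted reward vector of the block under ideal play from its start state.
3. Give each bound agent $j$ the fine
$$f_j=\begin{cases}-K\mathbf e_j&\text{if }|d|\le R/2\text{ or }\lambda_j\ge0,\\[2pt] -K(\mathbf e_j-\lambda_j\lambda)/(1-\lambda_j^2)&\text{otherwise.}\end{cases}$$
4. After the block, let $D_j$ count $j$'s departures in it. Replace $d$ by
$$d'=(d+\xi)/\Gamma,\qquad \xi=\Lambda v-p+\textstyle\sum_jD_jf_j.\tag{2}$$

*Phase II (settlement).* Lemma 13 shows that $|d|\le R$, so $v+d/n_0\in\mathcal F$. By Carathéodory's theorem it is a convex combination $\sum_{k=1}^{N+1}\mu_kg(\sigma^k)$. Choose integers $n_k\ge0$ with sum $n_0$ and $|n_k-n_0\mu_k|\le1$. Bind everyone to $\sigma^1$ for $n_1$ episodes, then to $\sigma^2$ for $n_2$ episodes, and so on.

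*Phase III (closing).* For $i=1,\dots,N$ in turn, run a section of $n_0H$ groups, each consisting of $\kappa_i$ solo episodes of agent $i$. If she departed $D_i$ times in Phase II, make her first $D_i$ groups all-hot.

Pause for $b=\lceil B/\tau\rceil$ episodes and restart.

### 5.2 The proposal protocol

For Theorem 8, set
$$\kappa=\lceil28X/\delta\rceil,\qquad L=\Big\lfloor\frac{\delta B}{4\kappa N^2H}\Big\rfloor,\qquad L'=\ell+L.$$
Choose $J\ge1$ with $\gamma^{JL'}B\le1$. Fix a map from $\{0,1\}^\ell$ onto the joint plans, and a map from agent 1's actions onto $\{0,1\}$.

**Algorithm 2.**

1. Run $\ell$ solo episodes of agent 1. Her first actions in these episodes spell a joint plan.
2. Bind everyone to that plan for $L$ episodes. Let $D\le NHL$ be the total number of departures. Steps 1 and 2 form a block.
3. If $D=0$ and fewer than $J$ blocks have been run, return to step 1.
4. Otherwise run $NHL$ groups, each giving every agent in turn $\kappa$ solo episodes. Make the first $D$ groups all-hot. Afterwards everyone stays hot ($b=\infty$).

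This protocol never reads a reward or a transition probability.

## 6 Further Discussions

**Scope.** The proofs use full disclosure at the end of each episode. They do not cover information that stays private forever, or imperfect monitoring. The designer must be able to commit to the schedule, and agents must be unable to override it. Action values contain no entropy bonus, as in the fixed-point definition of Xie et al. (2026).

**Quantitative cost.** The required patience can be large and the admissible $\tau$ very small. The length $\ell$ can be exponential in $H$. The convergence result concerns exact updates at all histories and gives no sample-complexity bound. Theorem 8 concerns the discounted criterion only, since its schedule ends with everyone hot.

## 7 Conclusion

For audited ergodic Markov games with patient agents, we characterized under nondegeneracy conditions the payoffs that temperature schedules can select uniquely. In the limit they are all the payoffs that any HQRE can attain. Under common rewards, and with a margin over base play, the designer can select a nearly optimal equilibrium without knowing the rewards or dynamics. Both results come from letting temperatures respond to past actions.

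## Appendix A: Preliminaries and Proofs for Section 3

### A.1 Standard estimates

**Lemma 9 (Mixing).** Let $\varphi$ map records to $[0,1]$. For $T\le\infty$ put $\Phi=\mathbb E\sum_{t<T}\gamma^t\varphi(z_t)$ and $\Lambda_T=\sum_{t<T}\gamma^t$.

- (a) Under a fixed sequence of episode-policy profiles, $\Phi$ varies by at most $X$ with the initial state.
- (b) Under a constant profile with long-run mean $\bar\varphi$, we have $|\Phi-\Lambda_T\bar\varphi|\le X$.
- (c) Fix some agents, possibly none, at their base policies. Let $\varphi^*$ be the largest long-run mean attained by plans of the others. Any policies of the others give $\Phi\le\Lambda_T\varphi^*+X$, and a long-run mean of at most $\varphi^*$.

*Proof.* An episode policy is a mixture of plans, so (A3) holds for all episode policies.

(a) Two copies can be coupled so that their start states differ in episode $t$ with probability at most $(1-\chi)^t$. Sum over $t$.

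(b) Apply (a) with one copy started from the stationary law.

(c) Write the law of the next start state as $\chi\nu+(1-\chi)\tilde P_\sigma(s,\cdot)$. The equation
$$w(s)=\max_\sigma\{\mathbb E_{s,\sigma}\varphi+(1-\chi)\tilde P_\sigma w(s)\}$$
has a solution with values in $[0,X]$, by contraction. With $\bar w=\chi\langle\nu,w\rangle$, it reads $w(s)+\bar w=\max_\sigma\mathbb E_{s,\sigma}[\varphi+w(s')]$. Hence every policy satisfies
$$\mathbb E\varphi(z_t)-\bar w\le\mathbb Ew(s_t)-\mathbb Ew(s_{t+1}),$$
with equality for a maximizing plan. Averaging gives $\bar w=\varphi^*$ and the long-run bound. Multiplying by $\gamma^t$ and summing by parts gives the bound on $\Phi$. ∎

**Performance difference.** Suppose agent $i$ alone switches from $\pi_i$ to $\pi_i'$ for one episode in which the others are fully mixed. By perfect recall, the switch leaves her beliefs unchanged. Telescoping over steps shows that her value changes by
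$$\mathbb E'\sum_c\langle\pi_c'-\pi_c,Q_c^\pi\rangle,\tag{3}$$
where the sum is over the $H$ decision points she visits under the new play. For switches in many episodes, telescoping over episodes adds these terms with weights $\gamma^n$.

A logit response maximizes $\langle\cdot,Q_c\rangle-\alpha_c\mathrm{KL}(\cdot\,\|\,\beta_c)$. Comparing it with $\beta_c$ and with point masses gives
$$\langle\pi_c-\beta_c,Q_c\rangle\ge0,\qquad \max_aQ_c(a)-\langle\pi_c,Q_c\rangle\le\alpha_c\log(1/p_0).\tag{4}$$

### A.2 Proof of Theorem 2

By (3) and (4), switching to $\beta_i$ forever does not raise agent $i$'s return. Lemma 9(c) with $\varphi=1-r_i$ shows that the switch gives her at least $B\underline v_i-X$. This is the first bound.

For a unit vector $\lambda$, the function $\langle\lambda,r\rangle$ takes values in an interval of length at most $\sqrt N$. After rescaling, Lemma 9(c) gives
$$\langle\lambda,U\rangle\le\max_{v\in\mathcal F}\langle\lambda,v\rangle+(1-\gamma)\sqrt NX.$$
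Since $\mathcal F$ is compact and convex, the second bound follows. ∎

### A.3 Proof of Proposition 3

(1) Let the reward be $1$ if both agents choose action 1, $0$ if exactly one does, and $2/A$ otherwise. Suppose the partner chooses action 1 with probability $q\le1/A$. Then action 1 earns $q$, and every other action earns $(2/A)(1-q)>1/A$. So $\Delta_i>0$, and every logit response puts probability at most $1/A$ on action 1.

By Brouwer's theorem, the stage game at each date has a logit equilibrium with $q_1,q_2\le1/A$. Playing these regardless of history is an HQRE. Its stage reward $q_1q_2+(2/A)(1-q_1)(1-q_2)$ is bilinear, and is at most $2/A$ at all four corners of $[0,1/A]^2$.

(2) Under base play, continuation values do not depend on the record. Each $\beta_i$ is a fully mixed best reply, so $Q_c^\beta$ is constant across actions at every decision point. The logit response is then $\beta_c$ at every temperature. ∎

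## Appendix B: Proof of Theorem 5

### B.1 Sensitivity of action values

For a decision point $c$, let $\mathrm{Past}(c)$ be the other agents' decision points at earlier steps of the same episode. Let $\mathrm{Fut}_0(c)$ consist of the other agents' points at the same step and all points at later steps of that episode. For $t\ge1$, let $\mathrm{Fut}_t(c)$ be the points $t$ episodes later.

Let $\omega$ denote the partial record just before the actions at $c$'s step are chosen. Let $G^\pi(\omega,\mathbf a)$ be the value, to the agent acting at $c$, after the joint action $\mathbf a$. Then $Q_c^\pi(a)$ is the mean of $G^\pi(\omega,(a,a_{-i}))$ under a law of $(\omega,a_{-i})$ that does not depend on $a$.

**Lemma 10 (Sensitivity).** If $\pi$ and $\pi'$ are fully mixed on $\mathrm{Past}(c)$, then
$$\|Q_c^\pi-Q_c^{\pi'}\|_\infty\le NHB\Big[\max_{c'\in\mathrm{Past}(c)}\|\log\pi_{c'}-\log\pi'_{c'}\|_\infty+\sum_{t\ge0}\gamma^t\sup_{c'\in\mathrm{Fut}_t(c)}\|\pi_{c'}-\pi'_{c'}\|_1\Big].$$
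For arbitrary $\pi,\pi'$, the same bound holds for $|G^\pi-G^{\pi'}|$ with only strictly later points included.

*Proof.* By (A2) and perfect recall, the posterior weight of $\omega$ is proportional to a chance factor times at most $NH$ action probabilities from $\mathrm{Past}(c)$. Interpolate linearly between the two sets of log-weights. The derivative of the posterior mean of a $[0,B]$-valued function is its covariance with the difference of the log-weights. This is at most the first term.

Now fix $\omega$ and couple the remaining actions maximally. The first disagreement occurs $t$ episodes later with probability at most $NH$ times the $t$-th supremum. It changes the return by at most $\gamma^tB$. This gives the second term and the claim about $G$. ∎

Put $\zeta=e^{-1/\tau}$. The differential of the logit map is $d\pi(a)=\pi(a)\big(dy(a)-\langle\pi,dy\rangle\big)/\alpha$. Therefore, at a single decision point,
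$$\max\big\{\|\log\pi(y)-\log\pi(y')\|_\infty,\ \|\pi(y)-\pi(y')\|_1\big\}\le2\|y-y'\|_\infty/\alpha.\tag{5}$$
Suppose $\alpha=\tau$ and the same action leads all others by at least $1$ in both $y$ and $y'$. Along the segment between them, the other actions have total probability at most $\zeta/p_0$. Hence
$$\|\pi(y)-\pi(y')\|_1\le\frac{4\zeta}{p_0\tau}\|y-y'\|_\infty.\tag{6}$$

### B.2 An absorbing region

A *slot* is a pair consisting of a position in the protocol and a step. Number the $Hm$ slots at the solo positions backward in time, from $1$ to $Hm$. Assign ranks, in every cycle, as follows.

- A free point has the number of its slot as its rank.
- A bound point at step $j\in\{1,\dots,H\}$ has rank $Hm+j$.
- A hot point has rank $\bar k=Hm+H+1$.

Let $M=10NHB^2/(p_0\tau)$. Choose $\tau_0\le1$ so that for all $\tau\le\tau_0$,
$$\zeta(4M)^{\bar k+1}\le\sqrt\zeta.\tag{7}$$
This is possible because $\bar k$ is fixed and $M$ is proportional to $1/\tau$. The pause satisfies $\gamma^b\le\zeta$. So, seen from a cold point, all later cycles together have discount weight at most $B\zeta$.

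Put $u_k=B\zeta(4M)^k$. Let $\mathcal Y$ be the closed convex set of estimates with entries in $[0,B]$ such that:

- at each bound point, the planned action leads every other action by at least $1$;
- at each free point $c$ of rank $k$, $\|y_c-Q_c^\circ\|_\infty\le u_k$.

Wherever its condition holds, a bound point has $\|\pi(y)_c-\pi_c^\circ\|_1\le2u_0/p_0$, and a free point of rank $k$ has $\|\pi(y)_c-\pi_c^\circ\|_1\le2u_k/\tau$. At a hot point, both distances in (5) between $\pi(y)_c$ and $\beta_c$ are always at most $2u_0$.

**Step 1: the conditions propagate backward.** Let $c$ be cold, and suppose $y$ meets the conditions at all later slots of its cycle. Let $k$ be the largest number of a later solo slot, or $0$ if there is none. Compare $\pi(y)$ with the ideal profile of this cycle, continued by base play.

If $c$ is free, the other agents in its episode are hot. The bracket in Lemma 10 is then at most
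$$2u_0+\frac{2Bu_k}{p_0\tau}+2B\zeta\le\frac{6Bu_k}{p_0\tau}.$$
The three terms come from beliefs, the current cycle and later cycles. Since $c$ has rank $k+1$,
$$\|Q_c^{\pi(y)}-Q_c^\circ\|_\infty\le Mu_k=u_{k+1}/4.\tag{8}$$

If $c$ is bound, the same computation and (7) give $|G^{\pi(y)}-G^{\pi^\circ}|\le Mu_{Hm}\le1/4$. Fix $\omega$ and $a_{-i}$. Ideal play has no departures after the current step. So the episode's final count is some vector $D$ if agent $i$ complies now, and $D+\mathbf e_i$ if she does not.

By firmness and $r_i\in[0,1]$, compliance leads by at least $2$ in $G^{\pi^\circ}$. It therefore leads by at least $3/2$ in $G^{\pi(y)}$. This holds for all $\omega$ and $a_{-i}$, so whatever her beliefs,
$$\text{the planned action leads by at least }3/2\text{ in }Q_c^{\pi(y)}.\tag{9}$$

**Step 2: every orbit enters $\mathcal Y$.** By (8), (9) and convexity, update (1) maps $\mathcal Y$ into itself. For an arbitrary $y^0$, we argue backward over the $TH$ slots, in all cycles at once.

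Suppose the conditions hold at all later slots from some iteration on. After at least $\lceil1/(\eta\tau)\rceil$ more iterations, $y_c$ is a convex combination of its old value, with weight at most $\zeta$, and of vectors satisfying (8) or (9). At a free point of rank $k$, its error is then at most $B\zeta+u_k/4\le u_k$. At a bound point, its lead is at least $\tfrac32(1-\zeta)-B\zeta\ge1$, by (7). Thus every orbit lies in $\mathcal Y$ after $TH\lceil1/(\eta\tau)\rceil$ iterations.

### B.3 Contraction

Let $y,y'\in\mathcal Y$ and fix $c$. Let $d^<$ be the supremum of $\|y_{c'}-y'_{c'}\|_\infty$ over points of lower rank than $c$, and let $d^{\max}$ be the supremum over all points.

Every cold point in $\mathrm{Past}(c)$ has lower rank than $c$. By (5), the first term in the bracket of Lemma 10 is at most $2d^</\tau+2\zeta d^{\max}$. In the second term:

- a hot or bound point contributes at most $4\zeta d^{\max}/(p_0\tau)$, by (5) and (6);
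- a free point of lower rank contributes at most $2d^</\tau$;
- any other free point contributes at most $2d^{\max}/\tau$. This case occurs only when $c$ is cold and the point lies in a later cycle, so its total weight is at most $B\zeta$.

Adding these bounds gives
$$\|Q_c^{\pi(y)}-Q_c^{\pi(y')}\|_\infty\le M(d^<+\zeta d^{\max}).$$
Use the norm $\sup_c(4M)^{-\operatorname{rank}(c)}\|y_c\|_\infty$, which is equivalent to the supremum norm. In this norm, $y\mapsto Q^{\pi(y)}$ has Lipschitz constant at most $\frac14+M\zeta(4M)^{\bar k}\le\frac12$ on $\mathcal Y$. By Banach's theorem it has a unique fixed point $y^\star\in\mathcal Y$, and update (1) contracts with factor $1-\eta/2$.

The policy $\pi^\star=\pi(y^\star)$ is an HQRE. Conversely, any HQRE $\pi$ gives a constant orbit $y=Q^\pi$. By Step 2 this orbit lies in $\mathcal Y$, so $\pi=\pi^\star$. Step 2, the contraction and (5) give global linear convergence. Finally, by (7),
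$$\|\pi_c^\star-\pi_c^\circ\|_1\le\frac{2u_{Hm}}{p_0\tau}\le\sqrt\zeta.\qquad∎$$

## Appendix C: Analysis of the Protocols

Throughout, $\tau$ is small enough that $\tau HB\log(1/p_0)\le1$.

### C.1 The value of being cold

**Lemma 11 (Free agents nearly optimize).** Change the ideal profile only at free points of agents whose reward is $r_j$. From any public history, this raises agent $j$'s return by at most $1$.

*Proof.* At most one agent changes her play in each episode. By (3) and (4), each episode contributes at most $\tau H\log(1/p_0)$. The discount weights sum to $B$. ∎

A *fixed tail* is a continuation of a protocol that consists of solo and all-hot episodes in a predetermined order. By backward induction, its ideal play is a sequence of episode-policy profiles. Each profile depends only on the labels from its own episode onward.

**Lemma 12 (Price of heat).** Consider two fixed tails that are all-hot before a window and agree after it. The second is also all-hot in the window. In the window, the first contains $\kappa$ consecutive solo episodes of agent $j$, and any other solo episodes belong to agents with reward $r_j$. Suppose the window lies within the first $P$ episodes, where $\gamma^P\ge1/2$. Then, for any two start states, agent $j$'s ideal value in the first tail exceeds that in the second by at least
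$$\Delta_j\kappa/2-4X-1.$$

*Proof.* In the first tail, let $j$ use a plan attaining $\Delta_j$ during her $\kappa$ episodes, and let everyone play $\beta$ in the rest of the window. By Lemma 11, the ideal value is at least the resulting value minus $1$.

Before those $\kappa$ episodes, and again after them, the two tails now use the same sequence of profiles. By Lemma 9(a), each of these two parts differs by at most $X$. During the $\kappa$ episodes, the first tail gains at least $\Delta_j\kappa/2-2X$, by Lemma 9(b). ∎

### C.2 Proofs of Theorem 6 and Corollary 7

Choose $\gamma_0$ so that every $\gamma\ge\gamma_0$ satisfies
$$\Gamma^2\ge1-1/R,\qquad n_0^2(1-\gamma)\le1,\qquad \gamma^{n_0+P_N}\ge1/2.$$
Then $\Gamma\ge3/4$ and $\Lambda\ge L/2$.

**Lemma 13 (The ledger stays bounded).** After every history, $|d|\le R$. If no departure has occurred in the cycle, then $|d|\le R/2$.

*Proof.* Let $g$ be the long-run reward of the block's ideal profile. If all agents are bound and $d\ne0$, then $\langle\lambda,g-v\rangle\ge\rho$, because $v+\rho\lambda\in\mathcal F$. If agent $i$ is hot, then
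$$\langle\lambda,g-v\rangle\ge v_i-\underline v_i-\theta\sqrt N\ge\rho/2.$$
Lemma 9(b) gives $|p-\Lambda g|\le X\sqrt N$. So in all cases
$$\langle d,p-\Lambda v\rangle\ge|d|\,(L\rho/4-X\sqrt N)\ge|d|.\tag{10}$$

Each fine $f_j$ has $j$-th coordinate $-K$. Suppose $|d|>R/2$. Then $\langle d,f_j\rangle\le0$ by construction. Since $2\theta<\sqrt2$, at most one agent has $|\lambda+\mathbf e_i|\le\theta$, so every bound agent has $|\lambda+\mathbf e_j|>\theta$. If $\lambda_j<0$, this gives
$$1-\lambda_j^2\ge1+\lambda_j=\tfrac12|\lambda+\mathbf e_j|^2>\theta^2/2,$$
and so $|f_j|=K/\sqrt{1-\lambda_j^2}\le2K/\theta$. In the remaining cases $|f_j|=K$. Hence $|\xi|\le Y\le R/8$ always. Two bounds follow.

- (i) Always, $|d'|\le\frac43(|d|+R/8)$.
- (ii) If $R/4\le|d|\le R$ and $\langle d,\xi\rangle\le-|d|$, then $|d'|\le|d|$. Indeed $Y^2=R/4\le|d|$, so
$$|d+\xi|^2\le|d|^2-2|d|+Y^2\le|d|^2(1-1/R)\le\Gamma^2|d|^2.$$

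For the first claim, use (i) when $|d|\le R/2$. Otherwise use (ii), which applies by (10) and $\langle d,f_j\rangle\le0$. For the second claim, use (i) when $|d|\le R/4$. Otherwise use (ii), which applies by (10) because there are no fines. ∎

**Step 1: the ledger is repaid.** We claim that there are vectors $w_0,\dots,w_J$, independent of the history, such that after $k$ blocks
$$\|V^\circ-w_k-d\|_\infty\le E_0.\tag{11}$$

Take $k=J$. In each coordinate, the ideal reward of Phase II differs from $n_0v+d$ by at most $(N+1)X+1+(N+1)$. These terms come from Lemma 9(b), from discounting, and from rounding. Ideal play then enters Phase III with no group made hot. The value from there on varies by at most $X$ with the start state. The errors sum to $E_0$.

For $k<J$, ideal play has no departures, so (2) gives $p+\Gamma d'=d+\Lambda v$. The claim passes from $k+1$ to $k$ with $w_k=\Lambda v+\Gamma w_{k+1}$, and the error is multiplied by $\Gamma$.

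**Step 2: Phase I is firm.** Consider episode $t\in\{0,\dots,L-1\}$ of a block, and two records whose counts differ by $\mathbf e_i$. The rest of the block uses the same profile after both, so its value differs by at most $X$. The extra departure lowers $d_i'$ by $K/\Gamma$, and this is discounted by $\gamma^{L-t}\ge\Gamma$. By (11), the difference in Definition 4 is at least $K-X-2E_0=3$.

**Step 3: Phase II is firm.** The two records lead to final counts $D$ and $D+\mathbf e_i$. At most $n_0+P_{i-1}$ episodes remain before agent $i$'s section, so her rewards in them differ by at most that amount. From the start of her section, the two continuations are fixed tails as in Lemma 12, with her group $D_i+1$ as the window. The difference in Definition 4 is therefore at least
$$\tfrac12\big(\delta\kappa_i/2-4X-1\big)-n_0-P_{i-1}\ge3.$$

Solo episodes occur at only $m=P_N$ positions, and this number does not depend on $\tau$. By Theorem 5, the schedule is well-posed for all small $\tau$. A cycle has finitely many histories, so a finite automaton generates the schedule.

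**Step 4: payoffs.** Fix $\gamma$ and let $\tau\to0$. A cycle has length $O(\tau^{-2})$. By Theorem 5, equilibrium play and ideal play can be coupled to agree throughout a cycle with probability $1-o(1)$, uniformly over the past.

Under ideal play nobody is hot in Phase I, by Lemma 13. Phase I occupies a share $1-o(1)$ of each cycle. The first Phase I carries a share $1-\Gamma^J=1-o(1)$ of the discount weight. This proves part 3.

Index $p$ and $d$ by blocks. Along ideal play, $\Lambda v-p_k=\Gamma d_{k+1}-d_k$. Multiplying by $\Gamma^k$ and summing gives
$$\sum_{k<J}\Gamma^kp_k=(1-\Gamma^J)Bv-\Gamma^Jd_J,$$
which proves part 1.

Summing without weights gives $\big|\sum_k(\Lambda v-p_k)\big|\le R+J(1-\Gamma)R$. Removing the discount inside a block changes each coordinate of $\Lambda v-p_k$ by at most $L^2(1-\gamma)$. Also $1-\Gamma\le L(1-\gamma)$. So the expected average reward in Phase I is within $R/(JL)+(R+L)(1-\gamma)$ of $v$ in each coordinate. This proves part 2 with $C_0=R+L$. ∎

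*Proof of Corollary 7.* By Theorem 2 and compactness, the distance from all normalized HQRE returns to $\mathcal V$ tends to zero uniformly. Conversely, $\mathcal V$ is the closure of its interior, so it has arbitrarily fine finite nets of interior points. Apply Theorem 6 to each point of such a net. ∎

### C.3 Proof of Theorem 8

We use the constants of Section 5.2. Choose $\gamma_0$ so that $L\ge4(\ell+X)/\delta$ for all $\gamma\ge\gamma_0$. The closing phase, step 4 of Algorithm 2, has length $P=\kappa N^2HL\le\delta B/4$. Hence $\gamma^P\ge3/4$. Also $X\le P$ and $L'\le P$, so $\Lambda:=\sum_{t<L'}\gamma^t\ge L/2$.

Let $g^*$ be the best long-run reward of a joint plan. By Lemma 9(c), $g^*\ge g(\beta)+\delta$ and $\sup_\pi V(\pi)\le g^*B+X$.

**Step 1: the closing phase.** Let $W(D,s)$ be the ideal value on entering the closing phase in state $s$ with count $D$. Apply Lemma 12 to an agent with $\Delta_j\ge\delta$, with group $D+1$ as the window. For all $s,s'$,
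$$W(D,s)-W(D+1,s')\ge\delta\kappa/2-4X-1\ge9X.\tag{12}$$
Put $W_0=\min_sW(0,s)$. Everyone plays $\beta$ after $P$ episodes, so
$$W_0\le P+g(\beta)B+X\le(g^*-\delta/2)B.$$

**Step 2: continuing is worth nearly as much as closing, or more.** If agent 1 spells an optimal plan, Lemma 9(b) shows that the block earns at least
$$w:=g^*\Lambda-\ell-X\ \ge\ (g^*-\delta/2)\Lambda\ \ge\ (1-\gamma^{L'})W_0.$$
She can do this in every block. By Lemma 11, the ideal value at the start of a block, with $j$ blocks left, satisfies
$$V^\circ\ \ge\ w\,\frac{1-\gamma^{jL'}}{1-\gamma^{L'}}+\gamma^{jL'}W_0-1\ \ge\ W_0-1.\tag{13}$$

**Step 3: firmness.** Take two records in a directed episode that lead to block totals $D$ and $D+1$. The rest of the block differs in value by at most $X$. At the end of the block, the two values differ by at least $9X-1\ge8X$. This follows from (12) if both histories enter the closing phase. It follows from (12) and (13) if the first continues to a new block.

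The discount factor up to the end of the block is at least $1/2$. So the difference in Definition 4 is at least $4X-X\ge3$.

The protocol has length $T=JL'+P$, which depends neither on $\tau$ nor on the particular game. Theorem 5 with $m=T$ proves part 1, with one threshold for all the games in question.

**Step 4: the loss.** We have $1-\gamma^{L'}=\Lambda/B$ and $L\ge\delta B/(8\kappa N^2H)$. Since $\kappa\le29X/\delta$,
$$B/\Lambda\le16\kappa N^2H/\delta\le464\,N^2HX/\delta^2.$$
The first inequality in (13), with $j=J$ and $\gamma^{JL'}B\le1$, gives
$$V^\circ\ge g^*B-(\ell+X)B/\Lambda-2.$$
By Theorem 5 and the coupling in Lemma 10, the equilibrium return differs from $V^\circ$ by at most $NHB^2e^{-1/(2\tau)}$. This is at most $1$ for small $\tau$. The total loss is therefore at most $(\ell+X)B/\Lambda+X+3\le C_1$, which proves part 2.

Under ideal play, hot agents appear only during proposals and after block $J$. The discounted number of such episodes is at most $\ell B/\Lambda+1$. The same coupling adds at most $1$ in equilibrium, which proves part 3. ∎
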